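# A Dichotomy for I-Trees with Conjunctive Views

Claude

*Autonomous unpublished manuscript*

## PTIME and NP-Complete Vocabularies for Sets with Cardinality Bounds

## Abstract

The i-trees of Marnette, Kuncak and Rinard are tree-shaped constraints on finite sets with cardinality bounds written in binary. They relate sets by inclusion, union and disjoint union, and their satisfiability is decidable in polynomial time. This paper asks which other relations between sets, called views, can be added to predicate-free i-trees without losing this property.

Our first result answers the question for every fixed finite family of views defined by conjunctions of set equations, linear cardinality constraints and divisibility constraints, without a universal set. Satisfiability is in P if the family preserves intervals or if it contains neither of two kinds of *amplifier*. In all other cases it is NP-complete. The criterion is decidable. For example, one can add symmetric difference, or a split into two parts whose sizes differ by at most one, but adding both gives an NP-complete problem.

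Our second result concerns views defined with disjunction. We give three such views for which, under the Exponential Time Hypothesis, satisfiability is neither in P nor NP-complete.

## 1. Introduction

A program analysis that tracks collections of objects needs an inexpensive logic of sets and their sizes. Quantifier-free Boolean Algebra with Presburger Arithmetic (QFBAPA) is expressive, but its satisfiability problem is NP-complete [3]. Marnette, Kuncak and Rinard [1, 2] found a polynomial-time fragment, the *i-trees*.

**The vocabulary of i-trees.** An i-tree arranges sets in a tree and bounds their sizes by binary constants. Its *views* relate a set to its sons by inclusion, union and disjointness. It is shown in [1] that dropping the tree shape leads to NP-hardness. We keep the shape and ask how far the vocabulary can grow.

There are natural candidates. Symmetric difference describes what has changed between two versions of a container. The *balanced split*
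$$s_0=s_1\uplus s_2\ \wedge\ |s_2|\le|s_1|\le|s_2|+1$$
describes one level of a divide-and-conquer algorithm.

**Why the tree shape does not settle the question.** On a tree one can compute the possible sizes of each set from the leaves upward. For i-trees these sizes form an interval. With symmetric difference they can form any finite set of numbers, and binary bounds allow exponentially many candidates. We show that the complexity depends on how fast the irregularities in these sets can grow along a path.

The contributions of this paper are the following.

- **A dichotomy for conjunctive views.** For every fixed finite family of conjunctive views, satisfiability of predicate-free trees is in P or NP-complete, according to a decidable criterion (Theorem 1). In the polynomial cases the algorithm computes all possible sizes of any given set. Its exponent may depend on the family.

- **An intermediate family with disjunction.** For one explicit family, satisfiability takes quasi-polynomial time and, under the Exponential Time Hypothesis (ETH), is not in P (Theorem 2). Under ETH, the restriction to conjunctive views therefore cannot be dropped.

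Section 2 defines the constraints and Section 3 the amplifiers. Sections 4 and 5 prove the dichotomy, Section 6 applies it, and Section 7 treats disjunction. The three longest proofs are in the Appendix.

## 2. Trees of Views

***Views.*** Set terms are built from variables and $\emptyset$ using $\cup,\cap,\setminus$, and denote finite sets. Integer terms are linear expressions, with integer coefficients, in integer variables and cardinalities of set terms. The atoms are $B_1=B_2$, $B_1\subseteq B_2$, $T_1=T_2$, $T_1\le T_2$, and divisibility of $T$ by a constant.

These are the atoms of QFBAPA without the universal set, which would be a variable shared by all views. A view can still take complements inside one of its arguments.

DEFINITION 1 (Γ-trees). A *view* $V(s_1,\dots,s_k)$ is a Boolean combination of atoms, with all variables other than the set variables $s_1,\dots,s_k$ existentially quantified. It is *conjunctive* if the combination is a conjunction of atoms. The *basic views* are $s_1\subseteq s_0$, $s_0=s_1\cup s_2$ and $s_0=s_1\uplus s_2$.

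For a finite family $\Gamma$ of views, a *Γ-tree* is a conjunction of

- a bound $a\le|s|\le b$ for each variable $s$, with $a,b\in\mathbb N$ in binary, and
- applications of basic views and views in $\Gamma$ to tuples of distinct variables,

such that the bipartite graph joining each application to its variables is a forest. $\mathrm{SAT}(\Gamma)$ is the satisfiability problem for Γ-trees.

An i-tree without predicates becomes an $\emptyset$-tree once we name the union of each split view and break long unions into binary ones.

***From sets to numbers.*** The *spectrum* of a view is the set of tuples $(|s_1|,\dots,|s_k|)$ in its models. By adding a dummy argument we assume $k\ge2$. Let $\mathcal R$ consist of the spectra of the basic views, the spectra of the views in $\Gamma$, and $\mathrm{Eq}=\{(n,n,n)\mid n\in\mathbb N\}$. An *interval* is a set $[a..b]\subseteq\mathbb N$, possibly empty.

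DEFINITION 2 (Images and derivations). Let $R\in\mathcal R$ and let $A_1,\dots,A_k\subseteq\mathbb N$ be finite sets, the *arguments*. A *solution* is an element of $R\cap\prod_iA_i$. The *image on* $y$ is the set of $y$-th coordinates of the solutions.

An interval has a *derivation* of size 1. If $A_y$ is an interval and the arguments have derivations of sizes $n_i$, with $n_y=1$, then the image on $y$ has a derivation of size $1+\sum_i n_i$.

LEMMA 1. *A connected Γ-tree with a variable $s$ can be translated in polynomial time into a derivation of the set of possible values of $|s|$, and conversely.*

*Proof.* Suppose that two formulas share only the variable $s$, and have models that agree on $|s|$. After permuting the elements of one model, they agree on $s$, so the conjunction has a model.

Now root the tree at $s$. By induction, the possible sizes of a variable in its subtree are obtained by intersecting its bounds with the images of the views just below it. Intersections are images under Eq. Conversely, each step of a derivation is an application of a view or, for Eq, an identification of variables. ∎

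Using $\uplus$ and Eq, a derivation can form $A+A'$, $(A-A')\cap\mathbb N$ and $A\cap A'$ in one step. In particular it can translate a set, reflect it, or truncate it to an interval. Each of these operations uses the derivation of $A$ only once.

**Preliminaries.** Until Section 7, $\Gamma$ is a fixed finite family of conjunctive views.

Introduce variables for Venn regions, quotients and slacks. Then each $R\in\mathcal R$ is the projection of a set $\{z\in\mathbb N^N\mid Mz=c\}$ onto its first $k$ coordinates. Let $\bar R$ be the projection of the nonnegative real solutions. "Between" includes the endpoints unless we say "strictly", and $\mathrm{box}(u,v)$ is the set of real vectors coordinatewise between $u$ and $v$.

FACT 1 (Graver [6]). *For each integer matrix $M$ there is a finite set $G$ of integer vectors in $\ker M$ with the following property. Every $d\in\ker M$ is a sum $\sum_{g\in G}\lambda_gg$ with $\lambda_g\ge0$, in which each nonzero entry of each summand has the sign of the corresponding entry of $d$. If $d$ is integral, the $\lambda_g$ can be chosen integral.*

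For $u\in R$ and $w\in\bar R$, projection gives a *decomposition* $w-u=\sum\lambda_gg$ into *steps* from a fixed finite family. For all integers $0\le\mu_g\le\lambda_g$, the point $u+\sum\mu_gg$ lies in $R\cap\mathrm{box}(u,w)$. If $w\in R$, we take the $\lambda_g$ integral.

FACT 2 (Presburger; Ginsburg and Spanier [7]). *Presburger arithmetic is decidable. Its definable subsets of $\mathbb N^r$ are the finite unions of sets $p+\mathbb Nq_1+\dots+\mathbb Nq_l$.*

We use two consequences. If a linear function is unbounded above on a definable set, then it increases strictly along some ray $p+\mathbb Nq$ in that set. Also, a definable function $\mathbb N\to\mathbb N$ grows at most linearly.

FACT 3 (Lenstra [8]). *Integer programs with a fixed number of variables can be solved in polynomial time.*

## 3. Periods and Amplifiers

Fix a modulus $m\ge1$, and write $\equiv$ for congruence modulo $m$, coordinatewise for vectors. Constants in $O(\cdot)$ depend only on $\Gamma$ and $m$.

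An *$m$-progression* is a set $\{a,a+m,\dots,b\}$. A set is *regular* if it is the intersection of an interval with a union of residue classes. A *pair of width* $|a-b|$ is a set $\{a,b\}$.

DEFINITION 3 (Gap, lag, fringe). Let $A\subseteq\mathbb N$ be finite.

- $\mathrm{gap}(A)$ is the largest difference between consecutive elements of $A$.
- $\mathrm{lag}(A)$ is the largest $|a-b|$ with $a,b\in A$ such that no element of $A$ strictly between them is congruent to $a$. Any $(a,b)$ with this property is a *lag witness*.
- The *fringe* of $A$ is the least $f\in\mathbb N$ such that $A$ contains every number in $[\min A+f..\max A-f]$ that is congruent to an element of $A$.

Empty maxima, and the fringe of $\emptyset$, are 0.

Regular sets have fringe 0. We call $m$ a *period* of $\Gamma$ if the images of $m$-progressions under the relations in $\mathcal R$ have bounded fringe. Below, $\varphi$ is always a positive integer.

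LEMMA 2 (Rounding). *Let $u$ be a solution for arguments of fringe at most $\varphi$. Let $w\in\bar R$ satisfy $\min A_i\le w_i\le\max A_i$ for all $i$. Then there are solutions $u',w'\equiv u$ in $\mathrm{box}(u,w)$, within distance $O(\varphi)$ of $u$ and $w$ respectively, such that each $A_i$ contains the $m$-progression between $u'_i$ and $w'_i$.*

*Proof.* Decompose $w-u$, and let $G'$ consist of the steps with $\lambda_g\ge2m\varphi$. For $g\in G'$, let $\mu_g$ be the largest multiple of $m$ not exceeding $\lambda_g-\varphi$. Put
$$u'=u+m\varphi\sum_{g\in G'}g,\qquad w'=u+\sum_{g\in G'}\mu_gg .$$
If $g_i=0$ for all $g\in G'$, then $u'_i=w'_i=u_i$. Otherwise $u'_i$ and $w'_i$ lie between $u_i$ and $w_i$, at distance at least $\varphi$ from both, and the fringe bound applies. ∎

We say that $w'$ is obtained by *rounding from $u$ toward $w$*.

LEMMA 3. *If $m$ is a period and all arguments have fringe at most $\varphi$, then every image has fringe $O(\varphi)$.*

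*Proof.* Let $u$ be any solution, and let $v^-,v^+$ be solutions with least and greatest $y$-coordinate. Round from $u$ toward $v^-$. Apply Lemma 2 to the result and $v^+$, obtaining $u',w'$.

The image of the progressions between $u'_i$ and $w'_i$ is part of the whole image and has bounded fringe. It contains $u'_y$ and $w'_y$, which are congruent to $u_y$ and within $O(\varphi)$ of $v^-_y$ and $v^+_y$. ∎

Iterating Lemma 3 gives only an exponential bound on the fringe. We now define the two mechanisms that can cause exponential growth.

DEFINITION 4 (Gap amplifier). A *gap amplifier* is a relation $R\in\mathcal R$ with coordinates $x\ne y$ for which $\mathrm{gap}(Z)-|a-b|$ is unbounded above. Here $Z$ ranges over the images on $y$ in which $A_x=\{a,b\}$ and all other arguments are intervals.

LEMMA 4. *If $\Gamma$ has no gap amplifier, then it has a period. For its least period $m$, all $m$-progressions have derivations of bounded size, computable in polynomial time.*

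The proof is in Appendix A.1. Whenever there is no gap amplifier, $m$ now denotes the least period. For $a\not\equiv b$, let
$$E(a,b)=\{a\}\cup\{t\text{ between }a\text{ and }b\mid t\equiv b\}.$$
This set has small gaps, but its lag is $|a-b|$.

DEFINITION 5 (Lag amplifier). Suppose that $\Gamma$ has no gap amplifier. A *lag amplifier* is a relation $R\in\mathcal R$ with coordinates $x\ne y$ and a number $e$ for which $\mathrm{lag}(Z)-|a-b|$ is unbounded above. Here $Z$ ranges over the images on $y$ in which $A_x=E(a,b)$ and each other argument is regular or a pair of width at most $e$.

An *amplifier* is an amplifier of either kind. Finally, $\Gamma$ *preserves intervals* if every image of intervals under a relation in $\mathcal R$ is an interval.

## 4. Amplifiers as a Source of NP-Hardness

An amplifier needs an initial irregularity to act on. Any failure to preserve intervals supplies one.

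We first note that gaps can be shrunk. From a set with consecutive elements at distance $g$, truncation and translation give $\{0,g\}$. For $1\le h\le g$,
$$(\{0,g\}+[0..g-h])\cap[g-h..g]=\{g-h,g\}.$$
So one use of the set and $O(1)$ further steps give any pair of width at most $g$.

LEMMA 5. *If $\Gamma$ does not preserve intervals, then every finite subset of $\mathbb N$ has a derivation.*

*Proof.* Shrinking gives $\{0,2\}$. The union of two sets with sizes in $\{0,2\}$ has exactly the possible sizes $\{0,2,3,4\}$. Truncate this to $\{0,2,3\}$ and intersect with its reflection $\{0,1,3\}$ to obtain $\{0,3\}$.

For $g\ge3$, repeated sums of $\{0,g\}$ and of $\{0,g-1\}$ give two progressions with intersection $\{0,g(g-1)\}$. Hence all pairs are derivable. Finally, $\{0,t+2\}+[0..t]$ is an interval with its midpoint removed. Every finite set is an intersection of translates of such sets with an interval. ∎

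LEMMA 6. *If $\Gamma$ has an amplifier and does not preserve intervals, then $\mathrm{SAT}(\Gamma)$ is NP-hard.*

*Proof.* It suffices to construct a derivation of $\{0,L\}$ in time polynomial in $\log L$. Subset Sum then reduces to nonemptiness of $(\{0,a_1\}+\dots+\{0,a_n\})\cap\{t\}$, and Lemma 1 applies.

*Gap amplifier.* Consider the tuples that list $a\le b$, the endpoints of the other arguments, and consecutive elements $a'<b'$ of the image. They form a definable set. By Fact 2, this set contains a ray, indexed by $j\in\mathbb N$, on which
$$|a-b|=\alpha_0+\alpha j,\qquad |a'-b'|=\beta_0+\beta j\tag{1}$$
for integers $\beta>\alpha\ge0$.

Given a gap of size $g$, take $j=\lfloor(g-\alpha_0)/(\alpha+\frac12)\rfloor$. Shrink the gap to the required pair and apply $R$. For suitable constants $g_0$ and $\varepsilon>0$, every $g\ge g_0$ yields a gap of at least $(1+\varepsilon)g$. This round uses the previous derivation once and adds $O(1)$ steps with constants $O(g)$. Start from $\{0,g_0\}$, given by Lemma 5, and perform $O(\log L)$ rounds.

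*Lag amplifier.* By Lemmas 4 and 5, regular sets and pairs of width at most $e$ have derivations of bounded size. We claim that one use of a set with a lag witness at distance $g$, and $O(1)$ further steps, give any $E(a,b)$ with $h=|a-b|\le g$.

Translate and reflect the set so that the witness is $(0,g)$. Keep only the elements of $[0..g]$ congruent to $0$ or $g$. Then adjust the residue of $g$ if necessary:

- If $g\equiv0$, the result is $\{0,g\}$. Shrink it to $\{0,h\}$.
- If $g\not\equiv0$ and $g\not\equiv h$, add $\{0,s\}$, where $0<s<m$ and $g+s\equiv h$. Keep only the classes of $0$ and $h$. This discards $s$ and the class of $g$.

We now have a set that contains $\{0,g'\}$ and is contained in $E(0,g')$, where $g'\ge h$ and $g'\equiv h$. Subtract a long progression $\{0,m,2m,\dots\}$ and truncate to $[0..h]$. The result is $E(0,h)$, and a translation or reflection gives $E(a,b)$. This proves the claim.

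Now fix the signs of $a-b$ and $a'-b'$ and the forms of the other arguments, among finitely many choices. Fact 2 gives a ray satisfying (1), where $(a',b')$ is a lag witness. The same iteration reaches a witness at distance greater than $L$ in $O(\log L)$ rounds.

Choose $h\in\{L,L+1\}$ with $h\not\equiv0$. Two copies of the final derivation give $E(0,h)\cap E(h,0)=\{0,h\}$, which we shrink to $\{0,L\}$. ∎

## 5. Deciding Satisfiability without Amplifiers

We show that without amplifiers every derivable set has polynomial fringe. The fringe itself is unsuitable for an induction, because even addition can increase it by a constant factor. We use the lag and two further measures.

DEFINITION 6. Let $\gamma(A)$ be the largest $|a-b|$ with $a,b\in A$ such that no element of $A$ strictly between them is congruent to $a$ or to $b$.

A *void* of $A$ is a tuple $(a,t,t',b)$ such that

- $a,b\in A$ and $a\equiv t\equiv t'$,
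- either $a<t\le t'<b$ or $a>t\ge t'>b$, and
- the $m$-progression between $t$ and $t'$ misses $A$.

Its *weight* is $\min(|t'-a|,|b-t|)$. Let $\psi(A)$ be the largest weight of a void.

We have $\gamma(A)\le\mathrm{lag}(A)$, and $|t-t'|\le\mathrm{lag}(A)$ in every void. Moreover,
$$\text{fringe}(A)\le\psi(A)+\mathrm{lag}(A)+1.\tag{2}$$
To see this, let $t\notin A$ lie between $\min A$ and $\max A$ and be congruent to an element of $A$, say a smaller one. The least such element $a$ is within $\mathrm{lag}(A)$ of $\min A$, and $(a,t,t,\max A)$ is a void. So $t$ is within $\psi(A)+\mathrm{lag}(A)$ of an end of $A$.

LEMMA 7 (Growth). *Suppose that $\Gamma$ has no amplifier. There is an integer $C\ge1$ with the following property. Let $Z$ be an image on $y$, where $A_y$ is an interval. Let $A=A_x$ with $x\ne y$, and let all other arguments have fringe at most $\varphi$. Then*

1. $\gamma(Z)\le\gamma(A)+C\varphi$,
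2. $\mathrm{lag}(Z)\le\max(\mathrm{lag}(A),\,C\gamma(A))+C\varphi$,
3. $\psi(Z)\le\max(\psi(A),\,C\,\mathrm{lag}(A))+C\varphi$.

The proof is in Appendix A.2. The essential feature is that a measure is multiplied only when it feeds into a later one.

LEMMA 8. *If $\Gamma$ has no amplifier, then a set with a derivation of size $n$ has fringe $O(n^d)$, for a constant $d$.*

*Proof.* Put $\mu=1+\max(\psi,\,C\,\mathrm{lag},\,C^2\gamma)$ and $d=2C^3$. By (2), the fringe is at most $2\mu$. So Lemma 7 gives
$$\mu(Z)\le\mu(A_x)+d\max_{i\ne x}\mu(A_i).$$
Intervals satisfy $\mu\le c$, where $c=1+C^2m$. We prove $\mu\le cn^d$ by induction.

Choose $x\ne y$ so that $A_x$ has the largest derivation, of size $n_1$. Let $n_2\le n_1$ be the largest size among the other arguments. Then
$$\mu(Z)\le c(n_1^d+dn_2^d)\le c(n_1+n_2)^d\le cn^d.\qquad∎$$

THEOREM 1 (Dichotomy). *Let $\Gamma$ be a finite family of conjunctive views. If $\Gamma$ preserves intervals or has no amplifier, then $\mathrm{SAT}(\Gamma)$ is in P. Otherwise $\mathrm{SAT}(\Gamma)$ is NP-complete. It is decidable from $\Gamma$ which case holds.*

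*Proof.* By Lemma 1 it suffices to evaluate a derivation for each connected component. Suppose that the arguments of a step are given as unions of polynomially many progressions. The arity is fixed, so there are polynomially many tuples of these progressions. By Fact 3 we can find the minimum and maximum of the image, and test membership in it, in polynomial time.

If $\Gamma$ preserves intervals, the minimum and maximum determine the image. If $\Gamma$ has no amplifier, let $f$ be the bound of Lemma 8 for the whole derivation. Test all numbers within $f+m$ of either end. The rest of the image is determined by periodicity, so we can store it as $O(f+m)$ progressions.

For every $\Gamma$ the problem is in NP: guess all cardinalities and check each view using Fact 3. Lemma 6 gives NP-hardness in the remaining case.

Preservation of intervals and existence of a gap amplifier are Presburger sentences. For each $m$, so is the statement that $m$ is a period. If there is no gap amplifier, the search for the least period terminates by Lemma 4. Existence of a lag amplifier is then a Presburger sentence as well. ∎

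## 6. Classifying Some Views

The following test excludes amplifiers for many views.

LEMMA 9. *Suppose that for every box, each projection of $\bar R\cap\mathrm{box}$ onto two coordinates is defined by inequalities with coefficients in $\{0,\pm1\}$. Then $R$ is not an amplifier of either kind.*

*Proof.* Let $u,v$ be solutions such that $(u_y,v_y)$ is a lag witness, where we use modulus 1 for gaps. Say $u_y<v_y$, and put $\Delta=|u_x-v_x|$. We may assume $v_y-u_y>\Delta$.

The upper boundary of the projection of $\bar R\cap\mathrm{box}(u,v)$ onto $(x,y)$ has slopes $0,\pm1$. So the projection contains $(u_x,\,v_y-\Delta-1)$. Replace $A_x$ by $\{u_x\}$ and round from $u$ toward a preimage of this point. We obtain an element of the image in $[u_y..v_y-1]$ congruent to $u_y$, which must be $u_y$.

The other arguments have fringe at most $e$, with $e=0$ for gaps. Hence $v_y-u_y\le\Delta+O(e+1)$. ∎

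Call $s_0=s_1\uplus s_2\wedge|s_2|\le|s_1|$ the *ordered split*.

COROLLARY 1.

1. *$\mathrm{SAT}(\Gamma)$ is in P when $\Gamma$ consists of intersection, difference, symmetric difference, equal cardinality, and divisibility of $|s|$ by finitely many fixed constants.*
2. *It is in P when $\Gamma$ consists of the balanced and ordered splits.*
3. *It is NP-complete for symmetric difference together with either split.*
4. *It is NP-complete for the single view $s_0=s_1\cup s_2\wedge s_3=s_1\triangle s_2$.*

*Proof.* Write $n_i=|s_i|$.

1\. Besides nonnegativity, the real relaxations are given by the following inequalities.

| View | Inequalities |
|---|---|
| $s_0=s_1\cup s_2$ | $\max(n_1,n_2)\le n_0\le n_1+n_2$ |
| $s_0=s_1\cap s_2$ | $n_0\le\min(n_1,n_2)$ |
| $s_0=s_1\setminus s_2$ | $n_1-n_2\le n_0\le n_1$ |
| $s_0=s_1\triangle s_2$ | the three triangle inequalities |

In each row, eliminating a variable between two inequalities yields only some $n_i\ge0$. Eliminating it against a box bound leaves coefficients in $\{0,\pm1\}$. The remaining relations plainly satisfy the hypothesis of Lemma 9 too. So there is no amplifier.

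2\. For the basic views and Eq, eliminating variables involves only unit coefficients and is exact over the integers. So they preserve intervals. The balanced split has spectrum $\{(n,\lceil n/2\rceil,\lfloor n/2\rfloor)\}$. Its coordinates are nondecreasing in $n$ with increments at most 1, so it preserves intervals too.

For the ordered split, fix the output coordinate to an integer and use $n_0=n_1+n_2$ to leave one unknown, $n_1$ or $n_2$. All upper bounds on this unknown are integers, so real and integer feasibility agree. The image of intervals is therefore an interval.

3\. Symmetric difference with $n_1=n_2=L$ gives $\{0,2,\dots,2L\}$. So intervals are not preserved, and 1 is not a period. The balanced split maps $n_2\in\{0,g\}$ to $n_0\in\{0,1,2g,2g+1\}$, so it is a gap amplifier.

For the ordered split we may assume that there is no gap amplifier, so $m\ge2$. Take $L\equiv1$, $A_1=E(0,L)$ and $A_2=\{0,m,\dots,L-1\}$. The image on $n_0$ is $E(0,2L-1)$, so the ordered split is a lag amplifier.

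4\. With $n_1=n_2=L$, the view says that $n_3=2(n_0-L)$ and $L\le n_0\le2L$. This fails to preserve intervals and doubles gaps. ∎

Both tractable cases of Theorem 1 are thus needed: the family in part 1 does not preserve intervals, and the family in part 2 has an amplifier.

## 7. Views with Disjunction

With disjunction, a view can double a gap only when another argument is irregular over a comparable range. Each doubling then requires an expensive auxiliary derivation, and the resulting growth rate is intermediate.

Let $\Gamma_0$ consist of three views that constrain only cardinalities. Their spectra are:

- $U(i)$: $i=0\vee i=2$.
- $S(i,j,c)$: $i=j=0$, or $i\ge1\wedge j\le i+c\wedge(i<c\vee i\le j)$.
- $T(i,j,l,c)$: $i\le c\wedge j\le2c\wedge l\le c$, together with at least one of
$$i=j=l=0,\qquad i=0\wedge l=1,\qquad 0<i<c,\qquad (i,j,l)=(c,2c,c).$$

Lemma 1 and the shrinking of gaps do not use conjunctivity, so they still apply.

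LEMMA 10. *Over $\Gamma_0$, a set with a derivation of size $n$ is an interval or has diameter $n^{O(\log n)}$.*

The proof is in Appendix A.3.

LEMMA 11. *Over $\Gamma_0$, a derivation of any pair $\{0,L\}$ with $L\le2^{q^2}$ can be constructed in time $2^{O(q\log q)}$.*

*Proof.* Suppose that $\{0,c\}$, with $c\ge2$, has a derivation of size $n$. With parameter $c$, the relation $S$ maps $\{0\}\cup[c..d]$ to $\{0\}\cup[c..d+c]$. So $W=\{0\}\cup[c..2^qc]$ has a derivation of size $n+O(2^q)$.

For $c\le c'\le2^qc$, apply $T$ with parameter $c'$, with $i\in\{0,c'\}$ and with $l\in W$. Since $1\notin W$, the image on $j$ is $\{0,2c'\}$. After $q$ such doublings we have $\{0,2^qc\}$, with a derivation of size $(q+1)n+O(q2^q)$.

Repeat this construction $q$ times, starting from $U$, and shrink the result. ∎

THEOREM 2. *$\mathrm{SAT}(\Gamma_0)$ is in NP and can be solved in time $n^{O(\log n)}$ on inputs of length $n$. Under ETH it is neither in P nor NP-complete.*

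*Proof.* Membership in NP is as in Theorem 1. To evaluate a derivation, find the ends of each image by applying Fact 3 to each disjunct. If the ends are farther apart than the bound of Lemma 10, the image is an interval. Otherwise test every number between them.

ETH and the sparsification lemma [10] exclude time $2^{o(N)}$ for 3-SAT, where $N$ counts variables and clauses together. In particular, no problem solvable in quasi-polynomial time is then NP-hard.

The standard reduction from 3-SAT to Subset Sum produces $O(N)$ numbers of $O(N)$ bits. By Lemma 11 with $q=O(\sqrt N)$, we obtain an equisatisfiable $\Gamma_0$-tree in time $2^{O(\sqrt N\log N)}$. A polynomial algorithm would therefore contradict ETH. ∎

## 8. Related Work

***Sets with cardinalities.*** The closest work is that of Marnette, Kuncak and Rinard [1, 2]. The interval-preserving case of Theorem 1 is a direct extension of their propagation of bounds and their model construction. They also treat predicates and entailment, which we do not. Gluing models along shared sets, as in Lemma 1, also appears in the solver of Suter, Steiger and Kuncak [4]. Kisby et al. [5] give polynomial-time logics of size comparison with either union or intersection. We know of no earlier classification of the views that can be added to i-trees.

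***Arithmetic constraint languages.*** Dichotomies are known for expansions of integer addition definable without order [11], and for semilinear expansions of addition over the rationals [12]. Those results allow arbitrary incidence graphs, on which addition with interval bounds is already NP-hard over the integers.

Gaps in unary constraints are a familiar source of hardness, both in [12] and in the general factor problem [15]. Our derivations are related to formulas over sets of natural numbers [16]. In our setting the existence of large gaps does not determine the complexity, as Lemma 5 and Corollary 1(1) show.

***Integer programs on trees.*** Bounded incidence treewidth gives pseudo-polynomial algorithms [13]. With binary right-hand sides, even path-like programs with bounded coefficients are NP-hard [14]. Encoding Subset Sum by repeated doubling is standard in this literature, and Lemma 6 generalizes it. Lemma 2 adapts the proximity argument of Cook, Gerards, Schrijver and Tardos [9]. Lemmas 8 and 10 use the familiar device of following the largest subtree.

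## 9. Conclusions

A finite family of conjunctive views makes predicate-free i-trees NP-complete when it can both create a gap and amplify a gap or a lag. Otherwise satisfiability remains polynomial, even when the possible sizes of a set no longer form an interval. A proposed vocabulary can be tested mechanically. Under ETH, disjunction adds at least one intermediate complexity. We leave the corresponding classification for entailment open.

## A. Proofs

### A.1 Periods (Lemma 4)

**Choosing a modulus.** Add slack variables for a box to the system defining $R$. This gives a polyhedron $P=\{z\ge0\mid M'z=c'\}$, in which only $c'$ depends on the box. For a set $J$ of coordinates, let
$$L_J=\{z\in\ker M'\mid z_j=0\text{ for all }j\in J\},$$
and let $\bar L_J$ be its projection onto the first $k$ coordinates.

There are finitely many such rational subspaces. So we can choose $m$ such that, for all $R$ and $J$ and every $e\in\bar L_J\cap\{0,\pm1\}^k$, the vector $me$ is the projection of an integer vector of $L_J$.

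Suppose that $m$ is not a period. Then for some $R$ and $y$ there is a sequence of tuples of $m$-progressions, each with a solution $u$ and a number $t\equiv u_y$ missing from the image. Here $t$ lies between the ends of the image, at a distance from both that tends to infinity. Let $P$ be the polyhedron of the box spanned by the progressions, and lift $u$ to an integer point of $P$.

Pass to a subsequence on which the coordinates in a fixed set $J$ are uniformly bounded on $P$, while the supremum of every other coordinate tends to infinity. Call a sequence of points of $P$ *deep* if all its coordinates outside $J$ tend to infinity. Averaging one point for each such coordinate gives deep points $p$.

**A deep point at height $t$.** Say $p_y\ge t$; the other case is symmetric. Take $q\in P$ with $t-q_y\to\infty$. Decompose $p-q=\sum\lambda_gg$ by Fact 1 for $M'$, and put
$$p'=q+\sum\min(\lambda_g,\tau)\,g,\qquad\tau=\varepsilon(t-q_y).$$
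For a small fixed $\varepsilon>0$ we have $p'_y\le t$. The sign condition gives $p'_j\ge\min(p_j,\tau)$ for every $j$, so $p'$ is deep. Hence the segment from $p'$ to $p$ contains a deep point $z$ with $z_y=t$.

The difference of any two points of $P$ lies in $\ker M'$ and has bounded $J$-coordinates. It is therefore within bounded distance of $L_J$. So there is a point $w$ within bounded distance of $z$ such that $w-u$ is $m$ times an integer vector of $L_J$. Eventually $w$ lies in $P$, and so does $w+d$ for any bounded sequence of integer vectors $d\in L_J$. From now on we identify $w$ with its projection.

**The contradiction.** The range of the $y$-coordinate on $P$ tends to infinity, so some $e\in\bar L_J$ has $e_y\ne0$. Choose such an $e$ with minimal support.

Every vector of $\bar L_J$ supported within the support of $e$ is a multiple of $e$. Otherwise there would be a nonzero such vector with $y$-coordinate 0, and we could use it to cancel an entry of $e$.

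Suppose first that all nonzero entries of $e$ have the same absolute value, and normalize $e_y=1$. The number $t-w_y$ is a bounded multiple of $m$. So $w+(t-w_y)e$ is eventually a point of $R$ in the box, congruent to $u$. It is a solution with $y$-coordinate $t$, a contradiction.

Otherwise $0<|e_i|<|e_j|$ for some $i,j$. Scale $e$ to be the projection of an integer vector of $L_J$. For each $h\in\mathbb N$, eventually both $w$ and $w+he$ are points of $R$ in the box.

Any point of $R$ between them is within bounded distance of $w+\bar L_J$ and agrees with $w$ outside the support of $e$. Thus its distance from the line $w+\mathbb Re$ is bounded independently of $h$. Take $A_i=\{w_i,w_i+he_i\}$, and take the intervals between $w$ and $w+he$ as the other arguments. The image on $j$ has gap at least $h|e_j|-O(1)$. This is a gap amplifier, again a contradiction.

**Deriving progressions.** Call $d$ *available* if all $d$-progressions have derivations of bounded size. The number 1 is available. Let $m_0$ be any period. By Lemma 3, sets with derivations of bounded size have bounded fringe modulo $m_0$. So every available $d$ divides $m_0$.

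Let $d$ be the largest available number, and suppose that it is not a period. Then some images of $d$-progressions have unbounded fringe modulo $d$ and bounded fringe modulo $m_0$. Along a subsequence they have a fixed nonempty residue set $H\subseteq\mathbb Z/m_0$, with $H+d\ne H$. Thus arbitrarily long stretches of $H+m_0\mathbb Z$ have derivations of bounded size.

The intersection of the translates $H-h$, for $h\in H$, is the stabilizer of $H$. It is generated by a divisor $d'$ of $m_0$ that does not divide $d$. Hence $d'$ and $\mathrm{lcm}(d,d')>d$ are available, a contradiction. So $d$ is a period dividing every period, and it is the least one.

Finally, derivations of bounded size have finitely many shapes. For each shape, the tuples consisting of a number $L$ and interval endpoints that derive $\{0,d,\dots,Ld\}$ form a definable set. For some shape, Fact 2 gives a ray on which $L$ increases. Choosing a point on this ray, then truncating and translating, derives any given $d$-progression in polynomial time. ∎

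### A.2 The Growth Lemma (Lemma 7)

We may assume that $Z$ is nonempty. Replace $A$ by $[\min A..\max A]$, and let $B$ be the set of pairs $(w_x,w_y)$ over the resulting solutions $w$. Then $Z=B(A)$. Lemma 3 gives:

$(*)$ For regular $X$ and $Y$, the sets $B(X)$ and $B^{-1}(Y)$ have fringe $O(\varphi)$.

All rounding below uses these enlarged arguments, while $u,v$ denote solutions for the original arguments. If we round from $u$ toward a point with $x$-coordinate $u_x$, the result still has $x$-coordinate $u_x$. Its $y$-coordinate then belongs to $Z$.

Write $\Delta=|u_x-v_x|$. Call a number *inner* if it lies between $u_x$ and $v_x$ at distance at least $c\varphi$ from both, where $c$ is a sufficiently large constant. We use two observations.

- (I) If no inner element of $A$ is congruent to $u_x$ or $v_x$, then $\Delta\le\gamma(A)+2c\varphi$.
- (II) If no inner element of $A$ is congruent to $u_x$, then $\Delta\le\mathrm{lag}(A)+2c\varphi$.

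For (I), take the nearest elements of $A$ in these two classes on either side of the inner zone. For (II), do the same with the class of $u_x$, also allowing $v_x$ itself.

**Part 1.** Let $a,b$ attain $\gamma(Z)$. Let $Y$ consist of the numbers between them that are congruent to one of them, so $Z\cap Y=\{a,b\}$. Choose $u,v$ with $u_y=a$, $v_y=b$ and $\Delta$ minimal.

The set $D=B^{-1}(Y)$ contains $u_x$ and $v_x$. By minimality, it contains no element of $A$ strictly between them. By $(*)$ and (I),
$$\Delta\le\gamma(A)+O(\varphi).$$

Let $Z'$ be the image obtained from $\{u_x,v_x\}$, with the intervals between $u_i$ and $v_i$ as the other arguments. If one of its solutions $w$ has $w_x=u_x$, then rounding from $u$ toward $w$ gives an element of $Z\cap Y$ within $O(\varphi)$ of $w_y$. The same holds for $v$.

Hence $\mathrm{gap}(Z')\ge|a-b|-O(\varphi)$. Since there is no gap amplifier, $\mathrm{gap}(Z')\le\Delta+O(1)$. This proves part 1.

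**Part 2.** Let $(a,b)$ be a lag witness of $Z$. If $a\equiv b$, use part 1. Otherwise let $Y$ consist of the numbers between $a$ and $b$ that are congruent to $a$, so $Z\cap Y=\{a\}$. Again choose $u,v$ with $u_y=a$, $v_y=b$ and $\Delta$ minimal, and put $D=B^{-1}(Y)$.

The set $D$ contains $u_x$. Rounding from $u$ toward $v$ shows that it also has an element within $O(\varphi)$ of $v_x$. By $(*)$, every inner number congruent to an element of $D$ lies in $D$. By minimality, such a number is not in $A$. So (II) gives
$$\Delta\le\mathrm{lag}(A)+O(\varphi).\tag{3}$$

Next, every $w\in R\cap\mathrm{box}(u,v)$ satisfies
$$|w_y-a|=O(|w_x-u_x|+\varphi).\tag{4}$$
Indeed, decompose $w-u$ and omit the steps with $g_x\ne0$. Their total multiplicity is at most $|w_x-u_x|$. Rounding from $u$ toward the remaining point gives an element of $Z\cap Y$, which must be $a$.

If some element of $D$ is congruent to $v_x$, then (I) applies. Together with (4) for $w=v$, it gives $|a-b|=O(\gamma(A)+\varphi)$, as required.

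So assume that no element of $D$ is congruent to $v_x$. In particular $u_x\not\equiv v_x$. Decompose $v-u$ and put
$$h=m\varphi\sum_{\lambda_g\ge2m\varphi}g,\qquad u'=u+h,\qquad v'=v-h .$$
Both $u'$ and $v'$ lie in $R\cap\mathrm{box}(u,v)$. For $i\ne x$, define $T_i\subseteq A_i$ as follows.

- If $h_i\ne0$, let $T_i$ consist of the numbers between $u'_i$ and $v'_i$ that are congruent to one of them. This regular set lies in $A_i$, because its elements are at distance at least $\varphi$ from $u_i$ and $v_i$.
- If $h_i=0$, let $T_i=\{u_i,v_i\}$. By the sign condition, only steps of multiplicity below $2m\varphi$ move this coordinate. So the pair has width $O(\varphi)$.

Let $Z'$ be the image of $E(u'_x,v'_x)$ and the sets $T_i$. It contains $u'_y\equiv a$ and $v'_y$. If one of its solutions has $y$-coordinate congruent to $a$, then its $x$-coordinate lies in $D$, and hence equals $u'_x$. By (4), this $y$-coordinate is within $O(\varphi)$ of $a$. Therefore
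$$\mathrm{lag}(Z')\ge|a-b|-O(\varphi).$$

For each $e$, let $\eta(e)$ be the least natural number bounding the differences in Definition 5. It exists because there is no lag amplifier. The function $\eta$ is definable, so $\eta(e)=O(e+1)$ by Fact 2. Thus $\mathrm{lag}(Z')\le\Delta+O(\varphi)$, and (3) completes part 2.

**Part 3.** Let $(a,t,t',b)$ be a void of $Z$, and choose $u,v$ with $u_y=a$ and $v_y=b$. Assume $a<b$ and $u_x\le v_x$; the other orders are symmetric. Put
$$\omega=\mathrm{lag}(A)+\varphi,\qquad F=\min(t-a,\ b-t').$$
The void has weight $F+t'-t$, and $t'-t=O(\omega)$ by part 2.

Let $K$ be a large constant. If $F\le K\omega$, the required bound holds. So assume $F>K\omega$. None of the implicit constants below depends on $K$.

Let $Q$ be the projection of $\bar R\cap\mathrm{box}(u,v)$ onto $(x,y)$. Write
$$Q=\{(\xi,s)\mid a\le s\le b,\ \ell(s)\le\xi\le r(s)\}.$$
The function $\ell$ is convex and $r$ is concave. Both are nondecreasing, since $\ell(a)=u_x$ and $r(b)=v_x$. Both are piecewise linear, with slopes in a finite set that depends only on $R$. This follows from Fourier–Motzkin elimination, since the box affects only the right-hand sides.

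*A void of $A$.* Let $s\in\{t,t'\}$ and $(\xi,s)\in Q$. For a large constant $c'$, take points of $Q$ at heights $s\pm c'\varphi$ with abscissae $\xi+O(\varphi)$. Round from $u$ toward their preimages, and let $X$ be the $m$-progression between the two resulting abscissae. By $(*)$, $s\in B(X)$. Thus
$$(\xi',s)\in B\ \text{ for some }\xi'\in[u_x..v_x]\text{ with }\xi'\equiv u_x\text{ and }\xi'=\xi+O(\varphi).\tag{5}$$
If both chosen points have abscissa $u_x$, then $\xi'=u_x$.

The preimage under $B$ of the progression from $t$ to $t'$ misses $A$. Apply (5) to $(\ell(t),t)$ and $(r(t'),t')$, and then apply $(*)$. We find that this preimage contains a nonempty progression inside $[u_x..v_x]$, in the class of $u_x$, running from
$$p=\ell(t)+O(\varphi)\quad\text{to}\quad p'=r(t')+O(\varphi).$$
If the two points given by (5) are close, take $p=p'$ to be either one.

Hence $(u_x,p,p',v_x)$ is a void of $A$. In particular $p'-p\le\mathrm{lag}(A)$, and so $r(t)-\ell(t)=O(\omega)$.

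*The polygon is a thin strip near height $t$.* The width $r-\ell$ is concave and nonnegative on $[t-F,t+F]$. So throughout this range it is at most twice its value at $t$, which is $O(\omega)$. Its nonzero slopes have absolute value at least a constant $\varepsilon>0$.

A nonzero slope inside $I=[t-F/2,t+F/2]$ would, by concavity, force a width of at least $\varepsilon F/2$ at one end of $I$. This is impossible for large $K$. So the width is constant on $I$, and $\ell$ and $r$ are linear there with a common slope $\sigma\ge0$. For large $K$, both $t$ and $t'$ are interior to $I$.

*The slope is at least 1.* If $\sigma=0$, then $\ell=u_x$ on $[a,t+F/2]$. The remark after (5) gives $t\in Z$, a contradiction.

Suppose that $0<\sigma<1$. Round toward preimages of the two points $(\ell(t\pm F/4),\,t\pm F/4)$. This gives $q,q'\in R\cap\mathrm{box}(u,v)$ with
$$|q_x-q'_x|=\sigma F/2+O(\varphi),\qquad|q_y-q'_y|=F/2+O(\varphi).$$
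Every point of $R\cap\mathrm{box}(q,q')$ projects into the strip. If its $x$-coordinate is $q_x$ or $q'_x$, then its $y$-coordinate is within $O(\omega)$ of $q_y$ or $q'_y$ respectively.

So the image of $\{q_x,q'_x\}$ within this box has gap at least $F/2-O(\omega)$. Since there is no gap amplifier, $(1-\sigma)F=O(\omega)$. As $\sigma$ comes from a fixed finite set, this is impossible for large $K$.

Thus $\sigma\ge1$. Concavity of $r$ and convexity of $\ell$ now give
$$r(t')-u_x\ge t'-a,\qquad v_x-\ell(t)\ge b-t.$$
The void $(u_x,p,p',v_x)$ therefore has weight at least $\min(t'-a,b-t)-O(\varphi)$. This proves part 3. ∎

### A.3 The Upper Bound for $\Gamma_0$ (Lemma 10)

If $A$ is not an interval, let $g(A)$ be its gap and $d(A)$ its diameter. For intervals put $g(A)=d(A)=0$. Then $g\le d$, and truncation increases neither quantity.

Consider a derivation step with image $Z$ on $y$. Choose any $x\ne y$, and let $d'$ be the maximum of 1 and all $d(A_i)$ with $i\ne x$. We claim that
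$$g(Z)\le\max(g(A_x),2d'),\qquad d(Z)\le d(A_x)+2g(A_x)+3d'.\tag{6}$$
We may ignore the truncation to $A_y$ and assume that $Z$ is not an interval. When there are at most two arguments besides $A_y$, it suffices to show
$$g(Z)\le\max_i g(A_i),\qquad d(Z)\le\sum_i\bigl(d(A_i)+2g(A_i)\bigr).\tag{7}$$
A *hole* is a number missing from $Z$ that lies between its ends.

**Inclusion, $U$ and Eq.** Inclusion gives only intervals, and $U$ gives $d(Z)\le2$. For $Z=A\cap A'$, (7) holds if one argument is an interval. Otherwise $d(Z)\le\min(d(A),d(A'))\le d'$.

**Disjoint union.** Up to reflection, $Z=A+A'$. It contains $\min A+A'$ and $A+\max A'$, which gives the bound on $g(Z)$. If one argument is an interval, its diameter is less than the gap of the other, since $Z$ has a hole. This gives (7).

**Union, with the father as output.** Here $Z$ is the union of the intervals $[\max(a,a')..a+a']$ for $a\in A$ and $a'\in A'$. Let $t$ be a hole, and let $a,a'$ be the largest elements of $A,A'$ not exceeding $t$. Then $a+a'<t$.

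One argument, say $A$, has a next element $b>t$. Both $a+a'$ and $b$ lie in $Z$. So the gap around $t$ is at most $b-a\le g(A)$, and also $a'<g(A)$.

If $a'=\max A'$, then $d(Z)\le d(A)+g(A)$. Otherwise $a<g(A')$ by symmetry, and $\max Z\le a+d(A)+a'+d(A')$. Both cases give (7).

**Union, with a son as output.** Let $A$ be the argument for the father and $A'$ the argument for the other son. For $z\in A$ with $z\ge\min A'$, let $h(z)$ be the largest element of $A'$ not exceeding $z$. Then $Z$ is the union of the intervals $[z-h(z)..z]$.

A hole lies between consecutive such elements $z<z'$, and it forces $h(z')<z'-z\le g(A)$. The minimum of $Z$ comes from an element at most $z$, and $h$ is monotone. So $\min Z\ge\min A-g(A)$, and (7) follows.

**The parameter $c$.** Both $S$ and $T$ remain true when $c$ increases. So their images on $c$ are intervals. For the other images, only the largest allowed value of $c$ matters, and we fix it.

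**The relation $S$.** In either direction, each number $p$ is related to an interval that contains $p$ and lies within distance $c$ of it. A hole therefore lies between consecutive elements $p<p'$ of the argument $A$, and $g(Z)\le g(A)$.

We check that $p'-p\ge c$.

- From $i$ to $j$: if $p\ge1$, then the interval of $p$ reaches $p+c$. If $p=0$ and $p'<c$, then the interval of $p'$ reaches 0.
- From $j$ to $i$: the interval of $p'$ starts at $\max(1,p'-c)$.

In each case $p'-p<c$ would leave no hole. So $c\le g(A)$ and $d(Z)\le d(A)+2g(A)$, which gives (7).

**The relation $T$.** A nonempty image on $i$ lies in $[0..c]$ and contains $[1..c-1]$, so it is an interval. If $A_i$ meets $[1..c-1]$, then the images on $j$ and $l$ are intervals too. Otherwise these images can have a hole only if $0,c\in A_i$ and $c\ge2$. In that case $c\le g(A_i)$.

The image on $l$ has diameter at most $c$, which gives (6). The image on $j$ has a hole only if it is $\{0,2c\}$. This requires $0,c\in A_l$ and $1\notin A_l$. Hence $2c\le2\min(d(A_i),d(A_l))\le2d'$, which again gives (6).

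**The recurrence.** Let $D(n)$ be the supremum of $\max(1,d(A))$ over derivations of size at most $n$. In such a derivation, follow an argument with the largest derivation at each step. All arguments off this path have derivations of size at most $n/2$.

By (6), $g\le2D(n/2)$ along the path, and each step adds at most $7D(n/2)$ to $d$. Hence $D(n)\le7nD(n/2)$, and $D(n)=n^{O(\log n)}$. ∎
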